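\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\IMSE}{\mathrm{IMSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\se}{\sigma_\varepsilon}

\title{Asymptotically optimal allocation of the budget for Gaussian process regression with heterogeneous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

We study how $T$ noisy evaluations should be spread over the input space to minimize the integrated mean squared error of Gaussian process regression, when the noise variance depends on the input. Le Gratiet and Garnier treated diagonal covariance matrices and left the general problem open. We insert the local noise level into their formula for homogeneous noise, and we prove that the resulting functional bounds the error from above for every kernel. It is minimized by solving one scalar equation at each point. The main theorem states that this allocation is asymptotically optimal among all designs, with the exact constant, for every isotropic kernel with a non-increasing spectral density and in every dimension. No smoothness or rate of decay is assumed. For a Mat\'ern kernel, the optimal density is a power of the noise variance which depends on the regularity. For the Gaussian kernel, it involves the equilibrium measure of the domain, and it is not uniform even when the noise is homogeneous.

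\paragraph{Keywords:} Gaussian process regression, optimal design, heteroscedastic noise, stochastic simulators, learning curves, equilibrium measure.

\section{Introduction}

A surrogate model for a stochastic simulator is built from a limited number of runs. The user chooses the sites and the number of replications at each of them, and the variance of a run usually changes from one site to another. In Gaussian process regression, the quality of this choice is measured by the Integrated Mean Squared Error (IMSE).

For homogeneous noise and many random sites, \cite{LG12} expressed the mean squared error through the eigenvalues and eigenfunctions of the kernel. They then asked for the best allocation of a budget when the noise is heterogeneous. They gave the answer for a diagonal covariance matrix, where the number of replications is essentially proportional to the standard deviation of the noise, and they stated the general case as an open problem. A similar square root rule was proposed by \cite{ANS10} for a fixed set of sites. Otherwise, designs are computed numerically, for instance by convex relaxation \cite{GP17} or sequentially \cite{BHGL19}.

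The asymptotic theory of designs goes back to \cite{SY66}. For noisy data, it gives the order of the minimal error for several classes of finite smoothness (see \cite{Pl96} and \cite{Ri00}). Optimal design densities are known for kernel and local polynomial smoothers (see \cite{Mu84} and \cite{PMN21}). For kernels of Sobolev type and a fixed design density, the local behavior of the error is described by \cite{PBV18}. These results rely on the fact that the predictor is essentially local. Such an argument is not available for analytic kernels, whose eigenvalues obey different laws (compare \cite{Wi63} and \cite{Wi64}). Their closest analogue is polynomial regression of high degree. There, \cite{St77} studied the integrated variance on an interval, and \cite{BBLW10} showed that D-optimal designs converge to the equilibrium measure.

The main result of this paper is a single allocation rule which covers all these regimes. We replace the noise level in the formula of \cite{LG12} by its local value, and we minimize the integral of the result. For every kernel, this integral is an upper bound on the IMSE. For every isotropic kernel with a non-increasing spectral density, we prove that no design does asymptotically better. This class contains the Mat\'ern, powered exponential, rational quadratic and Gaussian kernels. It also contains kernels whose learning curve has no rate of convergence at all. The theorem extends to the tensorised Mat\'ern kernel, and an example shows that it fails for some isotropic kernels outside the class.

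When the learning curve has a rate, we obtain closed forms for the minimal error and for the limit of the optimal designs. They determine for which regularities the square root rule always improves on the uniform allocation, a comparison made numerically in \cite{LG12}.

Section \ref{model} introduces the model and Section \ref{main} contains the main theorem. Section \ref{examples} treats the usual kernels. Section \ref{applications} deals with replications on given sites and compares allocation rules. The full proofs are in the appendices.

\section{Gaussian process regression with heterogeneous noise}\label{model}

Let $D\subset\R^d$ be compact and let $\mu$ be a probability measure with support $D$. Let $Z$ be a centered Gaussian process with a continuous kernel $k\neq0$ such that $k(x,x)\le1$. A run at $x$ returns $Z(x)$ plus an independent centered Gaussian noise of variance $\se^2(x)$. The function $\se$ is continuous and positive. Both $k$ and $\se$ are known.

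An \emph{exact design} of budget $T$ consists of sites $x_1,\dots,x_n\in D$ and of positive integers $s_1,\dots,s_n$ with sum $T$. The mean squared error of the best predictor is
\begin{equation}\label{mse}
k(x,x)-k(x)^{\top}(K+\Delta)^{-1}k(x),\qquad \Delta=\mathrm{diag}\big(\se^2(x_i)/s_i\big),
\end{equation}
where $K=[k(x_i,x_j)]_{i,j}$ and $k(x)=[k(x,x_i)]_i$. We denote by $\IMSE_T^*$ the infimum of the $\mu$-integral of (\ref{mse}) over all exact designs of budget $T$. The number of sites, their positions and the replications are all free.

Let $H$ be the reproducing kernel Hilbert space of $k$, and let $k_x=k(x,\cdot)$. For a finite positive measure $\gamma$, we set $M_\gamma=\int k_y\otimes k_y\,d\gamma(y)$ and
\begin{equation}\label{var}
\begin{split}
V_\gamma(x)=\langle k_x,(I+M_\gamma)^{-1}k_x\rangle_H
&=\sup_{f\in H}\Big\{2f(x)-\|f\|_H^2-\int f^2d\gamma\Big\}\\
&=\sup\Big\{f(x)^2:\ \|f\|_H^2+\int f^2d\gamma\le1\Big\}.
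\end{split}
\end{equation}
By the Woodbury formula, (\ref{mse}) equals $V_\gamma(x)$ for $\gamma=\sum_is_i\se^{-2}(x_i)\delta_{x_i}$. It follows from (\ref{var}) that
\begin{equation}\label{mono}
V_\gamma\text{ is convex and non-increasing in }\gamma,\qquad V_\gamma\le c\,V_{c\gamma}\quad\text{for }c\ge1 .
\end{equation}
We call \emph{design} any probability measure $\xi$ on $D$, and we set
\[
\IMSE_T(\xi)=\int_D V_{T\se^{-2}\xi}\,d\mu .
\]
Exact designs correspond to $\xi=T^{-1}\sum_is_i\delta_{x_i}$.

Let $k(x,x')=\sum_p\lambda_p\phi_p(x)\phi_p(x')$ be the Mercer expansion in $L^2_\mu$, with $\lambda_p>0$. Then
\begin{equation}\label{LG}
v(x,\tau):=V_{\mu/\tau}(x)=\sum_p\frac{\tau\lambda_p}{\tau+\lambda_p}\phi_p(x)^2,\qquad v(x,\infty):=k(x,x).
\end{equation}
This is the limit found by \cite{LG12} for $n\to\infty$ random sites with noise variance $n\tau$. For a function $\rho\ge0$, we define
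\[
J_T(\rho)=\int_D v\Big(x,\frac{\se^2(x)}{T\rho(x)}\Big)\,d\mu(x).
\]
Unlike the IMSE, this functional does not couple different points. Its minimizer $\rho_T$ under the constraint $\int\rho\,d\mu=1$ is given by
\begin{equation}\label{rule}
\sum_p\frac{\se^2(x)\,\lambda_p^2\,\phi_p(x)^2}{\big(\se^2(x)+T\lambda_p\,\rho_T(x)\big)^2}=\ell ,
\end{equation}
with $\rho_T(x)=0$ when this equation has no positive solution. The constant $\ell>0$ is fixed by the constraint. Indeed, the solution of (\ref{rule}) is at most $1/(4T\ell)$, and its integral varies continuously from $\infty$ to $0$ as $\ell$ increases. The integrand of $J_T$ is convex in $\rho(x)$, and (\ref{rule}) is the Lagrange condition.

\section{Optimal allocation of the budget}\label{main}

We shall use the following assumption.

\paragraph{Assumption (H)} The set $D$ is convex with non-empty interior, and its boundary lies in the zero set of a non-zero polynomial. The measure $\mu$ has a continuous positive density $w$ on $D$. The kernel is
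\[
k(x,x')=\int_{\R^d}e^{i\omega\cdot(x-x')}S(\omega)\,d\omega ,
\]
where the probability density $S$ is a non-increasing function of $|\omega|$.

\medskip
Boxes, polytopes and ellipsoids are admissible, and different length scales are handled by a linear change of variables. The condition on $k$ holds for every isotropic correlation function which tends to zero at infinity and remains positive definite in $\R^{d+2}$. Indeed, its spectral measure in $\R^{d+2}$ is a mixture of uniform measures on spheres \cite{Sc38}, and these project onto uniform measures on balls of $\R^d$.

\begin{theo}\label{theo1}
(i) For every kernel, every $T>0$ and every probability density $\rho$ with respect to $\mu$,
\[
\IMSE_T(\rho\mu)\le J_T(\rho).
\]
Furthermore, $\IMSE_T^*\sim\inf_\xi\IMSE_T(\xi)$ as $T\to\infty$.

(ii) Under Assumption (H), the allocation (\ref{rule}) is asymptotically optimal among all designs:
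\[
\IMSE_T^*\ \sim\ \IMSE_T(\rho_T\mu)\ \sim\ J_T(\rho_T),\qquad T\to\infty .
\]

(iii) Under Assumption (H), for every continuous positive $\rho$,
\[
\int_D\Big|V_{T\se^{-2}\rho\mu}(x)-v\Big(x,\frac{\se^2(x)}{T\rho(x)}\Big)\Big|\,d\mu(x)=o\big(J_T(\rho)\big).
\]
\end{theo}

We outline the argument here and give the details in Appendix \ref{appA}.\\

\emph{Sketch of Proof.} The inequality in (i) is the Golden--Thompson inequality integrated in time, as in the semiclassical bound of \cite{Sy65}. The main work is the lower bound in (ii), since a competing design may be singular and may change with $T$. It rests on two properties of the kernels in (H).

First, a thin layer along $\partial D$ carries a small fraction of the error, uniformly in the kernel and in $\tau$. To prove it, we show that the functions which the data can resolve are close to a space of polynomials, whose dimension is comparable to the number of such functions.

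Second, the smoothing operator of the regression almost commutes with multiplication by continuous functions. Multiplication by $e^{ih\cdot x}$ shifts $S$. At high frequencies, the shifted density is dominated by a slight dilation of $S$. This amounts to a slight dilation of $D$, which is harmless by the first property. The low frequencies are controlled by exchanging the roles of $x$ and $\omega$.

The second property and the resolvent identity give (iii). Finally, we average an arbitrary design over small translations. By stationarity, convexity and the first property, this costs almost nothing, and the averaged design is smooth enough for the local formula to apply. $\blacksquare$

\paragraph{Remark 1} The proof gives an exact design which attains the optimum in expectation. At most $\sqrt T$ runs are placed on a fixed net, and the others are drawn independently from $\rho_T\mu$. The lower bound also covers sequential strategies, because their conditional variance is (\ref{mse}) evaluated at the realized design.

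\paragraph{Remark 2} Under (H), we also prove the non-asymptotic bound
\begin{equation}\label{order}
\IMSE_T(\xi)\ge c\sum_p\frac{\lambda_p}{1+T\lambda_p}\qquad\text{for all $T$ and all $\xi$},
\end{equation}
where $c>0$ depends on $D$, $w$ and $\se$, but not on the kernel. By (\ref{mono}), the design $\mu$ attains this order. Thus random sampling is rate optimal throughout the class. This was noticed in \cite{LG12} for one-dimensional kernels of Sacks--Ylvisaker type.\\

For a compact set $A$, we denote by $v_A(x,\tau)=V_{\mathbf 1_Adx/\tau}(x)$ the function (\ref{LG}) computed with the Lebesgue measure on $A$. We set
\[
E_A(\tau)=\int_Av_A(x,\tau)\,dx,\qquad N_A(\tau)=E_A(\tau)/\tau .
\]
The number $N_A(\tau)$ is the effective dimension.

\begin{prop}\label{product}
Let $k$ be a tensor product of kernels $k_j$ on domains $D_j$, each pair being as in (H). Let $\mu$ have a continuous positive density on $D=\prod_jD_j$. Denote by $N^{(j)}$ the effective dimension of the product without its $j$-th factor. If $N^{(j)}(\tau)=o(N_D(\tau))$ as $\tau\to0$ for every $j$, then parts (ii) and (iii) of Theorem \ref{theo1} hold.
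\end{prop}

When the error has an exponent $a$ and a limiting profile $\psi$, the solution is explicit.

\begin{theo}\label{theo2}
Assume (H) or the conditions of Proposition \ref{product}. Suppose that there are $a\in(0,1]$ and a probability density $\psi$ on $D$ such that, for every $c>0$,
\begin{equation}\label{profile}
\frac{v_D(\cdot,c\tau)}{E_D(\tau)}\ \stackrel{\tau\to0}{\longrightarrow}\ c^a\psi\qquad\text{in }L^1(D).
\end{equation}
Then, for every continuous positive probability density $q$ on $D$,
\begin{equation}\label{fixedq}
\IMSE_T(q\,dx)\sim E_D(1/T)\int_Dw\psi\,\se^{2a}q^{-a}\,dx ,
\end{equation}
and
\begin{equation}\label{closed}
\IMSE_T^*\sim E_D(1/T)\Big(\int_D\big(w\psi\,\se^{2a}\big)^{\frac1{1+a}}dx\Big)^{1+a}.
\end{equation}
Every asymptotically optimal sequence of designs converges weakly to the probability density
\[
q_*\propto\big(w\psi\,\se^{2a}\big)^{\frac1{1+a}} .
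\]
\end{theo}

These two statements are proved in Appendix \ref{appB}.

\section{Examples of optimal allocations}\label{examples}

Condition (\ref{profile}) is verified for the first three examples in Appendix \ref{appEx}. We write $B_R$ for the closed ball of radius $R$ centered at the origin, and $|A|$ for the volume of $A$.

\paragraph{Example 1 (The isotropic Mat\'ern kernel)}
Assume (H), with $S$ bounded and $S(\omega)\sim A_0|\omega|^{-2\nu-d}$ at infinity. This covers the Mat\'ern kernel of regularity $\nu>0$, and the kernel $\exp(-|x-x'|^{2\nu})$ with $0<\nu<1$. Then $\psi=1/|D|$ and
\[
a=\frac{2\nu}{2\nu+d},\qquad
E_D(\tau)\sim|D|\,|B_1|\,A_0^{1-a}\,\frac{\pi(1-a)}{\sin\pi a}\Big(\frac{\tau}{(2\pi)^d}\Big)^a .
\]
The optimal density is
\[
q_*\propto w^{\frac{2\nu+d}{4\nu+d}}\ \se^{\frac{4\nu}{4\nu+d}} .
\]
The exponent of $\se$ increases from $0$ to $1$ with the regularity.

\paragraph{Example 2 (The tensorised Mat\'ern kernel)}
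Let $D$ be a box, and let $k$ be a product of one-dimensional Mat\'ern kernels with the same $\nu$. This is the model of the industrial study in \cite{LG12}. The eigenvalues of each factor are of order $p^{-2\nu-1}$ \cite{Wi63}. Counting their products gives
\[
N_D(\tau)\asymp\tau^{-\frac1{2\nu+1}}\log^{d-1}(1/\tau),
\]
so that Proposition \ref{product} applies. We have $\psi=1/|D|$ and $a=2\nu/(2\nu+1)$. In every dimension,
\[
q_*\propto w^{\frac{2\nu+1}{4\nu+1}}\ \se^{\frac{4\nu}{4\nu+1}} .
\]

\paragraph{Example 3 (The Gaussian kernel)}
Let $k(x,x')=\exp(-|x-x'|^2/(2\theta^2))$, with $D$ and $\mu$ as in (H). Then $a=1$, and $\psi$ is the density of the equilibrium measure of $D$ in the sense of pluripotential theory. For every $\theta$,
\begin{equation}\label{gauss}
\IMSE_T^*\sim\frac1{d!\,T}\Big(\frac{\log T}{\log\log T}\Big)^d\Big(\int_D\se\sqrt{w\psi}\,dx\Big)^2,\qquad q_*\propto\se\sqrt{w\psi}.
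\end{equation}
We have $\psi(x)=\pi^{-d}\prod_i(1-x_i^2)^{-1/2}$ on $[-1,1]^d$, and $\psi(x)\propto(1-|x|^2)^{-1/2}$ on the unit ball \cite{BT86}. Hence the shape of the domain affects the optimal allocation at every interior point.

\paragraph{Example 4 (A kernel for which the rule is not optimal)}
Let $D$ be the unit disc, let $\mu$ be uniform and let $\se=1$. Consider the isotropic kernel $\mathsf J_0(|x-x'|)$, where $\mathsf J_m$ denotes the Bessel function. Its spectral measure is carried by a circle. In polar coordinates, its eigenfunctions are proportional to $\mathsf J_m(r)e^{im\vartheta}$, $m\in\mathbb Z$, and $\lambda_m=2\int_0^1\mathsf J_m(r)^2r\,dr$.

For $m\ge0$ and $r\le1$, the ratio of $\mathsf J_m(r)$ to $(r/2)^m/m!$ lies in $[3/4,1]$. Therefore
\[
\lambda_m\asymp\frac{\mathsf J_m(1)^2}{m+1},\qquad\lambda_{m+1}\le\frac{\lambda_m}2,\qquad|\phi_m|^2\asymp(m+1)r^{2m}.
\]
Let $m_T\to\infty$ be the largest $m$ with $\lambda_m\ge1/T$. The uniform design on the boundary has the error
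\[
\sum_m\frac{\lambda_m}{1+T\,\mathsf J_m(1)^2}\le C\,\frac{\log m_T}T .
\]
On the other hand, $\Phi=\sum_{|m|\le m_T}|\phi_m|^2\ge c(1-r)^{-2}$ when $1-r\ge1/m_T$. By the Cauchy--Schwarz inequality,
\[
J_T(\rho_T)\ge J_T(\rho_T+1)\ge\frac1{2T}\int\frac{\Phi\,d\mu}{\rho_T+1}\ge\frac1{4T}\Big(\int\sqrt\Phi\,d\mu\Big)^2\ge c\,\frac{\log^2m_T}T .
\]
Thus $J_T(\rho_T)/\IMSE_T^*\to\infty$, and isotropy alone is not sufficient in Theorem \ref{theo1}(ii).

\section{Applications to replicated experiments}\label{applications}

\subsection{Allocation of replications on given sites}

In \cite{LG12}, the sites are drawn from $\mu$ and only the replications are chosen. With enough sites, this restriction costs nothing asymptotically.

\begin{prop}\label{sites}
Let $\rho$ be a probability density with respect to $\mu$, which may depend on $T$ but stays between two positive constants. Draw $x_1,\dots,x_n$ independently from $\mu$ and take $s_i=\lceil T\rho(x_i)/n\rceil$. Let $\Lambda=T\sup_xv(x,1/T)$. If $n=o(T)$ and $\Lambda\log(2+\Lambda)=o(n)$, then, in probability, $\sum_is_i\sim T$ and the IMSE of this design is at most $(1+o(1))J_T(\rho)$.
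\end{prop}

\emph{Proof.} The first claim follows from Chebyshev's inequality. Let $G=(I+M_{T\se^{-2}\rho\mu})^{-1}$ and
\[
Y_i=\frac{T\rho(x_i)}{n\,\se^2(x_i)}\ G^{1/2}k_{x_i}\otimes G^{1/2}k_{x_i}.
\]
By (\ref{mono}), $\|Y_i\|=\tr Y_i\le b:=C\Lambda/n$. Moreover $\sum_i\mathbb EY_i=I-G$. The Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{Tr15}, applied to finite-dimensional compressions, gives
\[
\mathbb P\Big(\Big\|\sum_iY_i-(I-G)\Big\|>t\Big)\le8(1+nb)\,e^{-t^2/(3b)},\qquad2\sqrt b\le t\le1 .
\]
For fixed $t<1$, this tends to zero. Outside this event we have $G+\sum_iY_i\succeq(1-t)I$. Since rounding up can only decrease the error, the IMSE is then at most $\IMSE_T(\rho\mu)/(1-t)$. We conclude with Theorem \ref{theo1}(i). $\blacksquare$\\

Under (H), one can take $\rho\propto\min(\rho_T,M)+\epsilon$. By the uniform integrability proved in Appendix \ref{appBd}, the loss is arbitrarily small when $M$ is large and $\epsilon$ is small. For the isotropic Mat\'ern kernel, the Gagliardo--Nirenberg inequality gives $\Lambda=O(T^{d/(2\nu+d)})$. For the Gaussian kernel, (\ref{nik}) and (\ref{gausspt}) below give $\Lambda=O(\log^{2d}T)$.

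\subsection{Comparison with the uniform and square root allocations}

Let $\mu$ be uniform, and write $\langle\cdot\rangle$ for the mean over $D$. In Examples 1 and 2, Theorem \ref{theo2} gives the following errors, up to a common factor.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Uniform & Square root rule, $q\propto\se$ & Optimal, $q\propto\se^{2a/(1+a)}$\\
\hline
$\langle\se^{2a}\rangle$ & $\langle\se\rangle^a\langle\se^a\rangle$ & $\langle\se^{2a/(1+a)}\rangle^{1+a}$\\
\hline
\end{tabular}
\end{center}

The square root rule is asymptotically at least as good as the uniform one for all noise profiles if and only if $a\ge1/2$. Indeed, if $a\ge1/2$, each of its two factors is at most $\langle\se^{2a}\rangle^{1/2}$ by Jensen's inequality. If $a<1/2$, take a continuous approximation of the profile equal to $M$ on a set of relative volume $M^{-2a}$ and to $1$ elsewhere. As $M\to\infty$, the first entry stays bounded, whereas the second is at least of order $M^{a(1-2a)}$. The threshold is $\nu=d/2$ for the isotropic Mat\'ern kernel and $\nu=1/2$ for the tensorised one.

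For the Gaussian kernel on a cube with homogeneous noise, the ratio of the optimal error to that of the uniform design tends to
\[
\Big(\frac1{2\pi}\Big(\int_{-1}^1(1-t^2)^{-1/4}dt\Big)^2\Big)^d\approx0.914^{\,d}.
\]

\section{Conclusion}

The mean squared error for homogeneous noise determines the asymptotically optimal allocation for heterogeneous noise. The rule (\ref{rule}) comes with an error bound for every kernel. It is asymptotically optimal for all isotropic kernels with a non-increasing spectral density, whatever their regularity, and for the tensorised Mat\'ern kernel.

The optimality holds for large budgets, and we give no speed of convergence. It does not extend to all Gaussian processes, as Example 4 shows. Products of Mat\'ern kernels with different regularities are not covered, and neither is the estimation of $k$ and $\se$.

\appendix

\section{Proof of the main theorem}\label{appA}

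\subsection{Proof of Theorem \ref{theo1}: the upper bound}

Let $g=T\rho/\se^2$. Consider finitely many eigenfunctions $\phi_p$, $p\le m$, and the matrices
\[
A=\mathrm{diag}(1/\lambda_p),\qquad B=\Big[\int g\,\phi_p\phi_{p'}\,d\mu\Big]_{p,p'} .
\]
If the supremum in (\ref{var}) is restricted to their span, its $\mu$-integral is $\tr(A+B)^{-1}$. The eigenfunctions span a dense subspace of the reproducing kernel space on $D$. Hence this trace increases to $\IMSE_T(\rho\mu)$ with $m$.

The inequality of \cite{Go65} and \cite{Th65} states that $\tr e^{-t(A+B)}\le\tr(e^{-tA}e^{-tB})$. Integrating over $t>0$, we get
\[
\tr(A+B)^{-1}\le\sum_{p\le m}\big[(\lambda_p^{-1}I+B)^{-1}\big]_{pp}.
\]
The $p$-th term is the supremum of $\int\big(2\phi_pf-(\lambda_p^{-1}+g)f^2\big)d\mu$ over the same span. Maximizing pointwise bounds it by $\int\phi_p^2/(\lambda_p^{-1}+g)\,d\mu$. The sum of these integrals over all $p$ is $J_T(\rho)$, which proves the inequality in (i).

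We now pass to exact designs. Take $j=\lfloor T^{1/4}\rfloor$ sites whose covering radius in $D$ tends to zero, with $j$ replications at each. Let $\gamma_0$ be the corresponding measure. Predicting by the mean at the nearest site shows that $\vartheta_T:=\sup_DV_{\gamma_0}/\se^2\to0$.

Given any design $\xi$, draw $n=T-j^2$ further points $x_i$ from $\xi$ and set
\[
A_i=\se^{-2}(x_i)\,k_{x_i}\otimes k_{x_i},\qquad M=\sum_i\mathbb EA_i,\qquad W=\sum_iA_i-M .
\]
With $F=I+M_{\gamma_0}$, let $G=(F+M)^{-1}$ and $\hat G=(F+M+W)^{-1}\preceq F^{-1}$. We have
\[
\hat G=G-GWG+GW\hat GWG,\qquad
\mathbb E[WF^{-1}W]\preceq\sum_i\mathbb E[A_iF^{-1}A_i]\preceq\vartheta_TM .
\]
Since $GMG\preceq G$, it follows that $\mathbb E\hat G\preceq(1+\vartheta_T)G$. (A bound of this type for the trace appears in \cite{MR22}.) By (\ref{mono}), the expected IMSE of this exact design is at most $(1+\vartheta_T)(T/n)\,\IMSE_T(\xi)$. The factor tends to one and does not depend on $\xi$. This proves (i). $\blacksquare$

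\subsection{Proof of Theorem \ref{theo1}: the error near the boundary}\label{appBd}

From now on we assume (H). After a translation and a dilation, $B_1\subset D\subset B_\varrho$ for some $\varrho$. We use complex-valued functions, which does not change $V_\gamma$. Then $H$ consists of the functions
\[
f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega,\qquad\|f\|_H^2=\int|\hat f|^2/S<\infty .
\]
We write $S(R)$ for the value of $S$ on $|\omega|=R$. Let $K_S$ be the integral operator with kernel $k$ on $L^2(D,dx)$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. Let $P_\tau=K_S(K_S+\tau)^{-1}$, so that $N_D(\tau)=\tr P_\tau$.

Replacing $D$ by $\R^d$ in the supremum (\ref{var}) and using Plancherel's formula, we get
\begin{equation}\label{whole}
v_D(x,\tau)\ge v_\infty(\tau):=\int\frac{\tau S}{\tau+(2\pi)^dS}\,d\omega,
\qquad\text{hence}\qquad\int\min(1,S/\tau)\,d\omega\le C_1N_D(\tau).
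\end{equation}

We need some facts about polynomials. Let $\mathcal P_m$ be the space of polynomials of total degree at most $m$, and let $d_m=\binom{m+d}d$ be its dimension. On a convex body $A$, Nikolskii's inequality reads
\begin{equation}\label{nik}
\sup_A|Q|\le C_A(m+1)^d\|Q\|_{L^2(A)},\qquad Q\in\mathcal P_m .
\end{equation}
For a finite measure $\alpha$ on $A$, let
\[
\mathcal K_m^\alpha(x)=\sup\big\{|Q(x)|^2:\ Q\in\mathcal P_m,\ \|Q\|_{L^2(\alpha)}\le1\big\}.
\]
Suppose that $\alpha$ dominates a positive multiple of the Lebesgue measure on $A$. By (\ref{nik}), it has the Bernstein--Markov property, and \cite[Theorem B]{BBW11} gives the weak convergence of probability measures
\begin{equation}\label{bbw}
d_m^{-1}\mathcal K_m^\alpha\,d\alpha\ \stackrel{m\to\infty}{\longrightarrow}\ \mathrm{eq}_A .
\end{equation}
The equilibrium measure $\mathrm{eq}_A$ depends only on $A$ and commutes with dilations. It gives no mass to the zero set of a non-zero polynomial, since such a set is pluripolar \cite{Kl91}. We write $\mathcal K_m$ when $\alpha$ is the Lebesgue measure on $D$.

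\begin{lemma}\label{eig}
There is $c_0\in(0,1)$, depending only on $d$, such that for all integers $l\ge0$ and all $0<R\le l+d$,
\[
\kappa_{d_l}\ge S(R)\Big(\frac{c_0R}{l+d}\Big)^{2l+d}.
\]
\end{lemma}

\emph{Proof.} We may assume that $S(R)>0$. Let $\zeta$ be the Fourier transform of a smooth even probability density supported in $B_1$. Then $\zeta\ge1/2$ on $B_1$ and $|\zeta(x)|\le C/\max(1,|x|)$. Put $b=R/(l+d)\le1$. The functions
\[
f(x)=Q(x)\,\zeta(bx)^{l+d},\qquad Q\in\mathcal P_l,
\]
form a space of dimension $d_l$, and their spectra lie in $B_R$. Chebyshev's bound on lines through the origin gives $|Q(x)|\le(2\max(1,|x|))^l\sup_{B_1}|Q|$. Together with (\ref{nik}), this yields
\[
|f(x)|\le C^{l+1}b^{-l}\max(1,b|x|)^{-d}\,\|f\|_{L^2(B_1)} .
\]
Hence $S(R)\|f\|_H^2\le\|f\|_{L^2(\R^d)}^2\le C^{l+1}b^{-2l-d}\|f\|_{L^2(D)}^2$. The min-max principle concludes the proof. $\blacksquare$

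\begin{lemma}\label{point}
There is a constant $C$, depending only on $D$, with the following property. For every kernel in (H) and every $\tau>0$, there is an integer $m$ such that
\[
v_D(x,\tau)\le C\,E_D(\tau)\big(1+\mathcal K_m(x)/d_m\big),\qquad x\in D .
\]
\end{lemma}

\emph{Proof.} Write $N=N_D(\tau)$ and $E=\tau N$. If $N<1/2$, all the $\kappa_j$ are below $\tau$. Then $E\ge|D|/2$, and the claim follows from $v_D\le1$.

Otherwise, choose an integer $l\le CN^{1/d}$ such that $d_l>2N$ and $|B_l|>C_1N$, and put $R=l+d$. The first condition gives $\kappa_{d_l}\le\tau$. The second one and (\ref{whole}) give $S(R)\le\tau$. Using Lemma \ref{eig} and (\ref{whole}) again, we obtain
\begin{equation}\label{Sbounds}
S(\omega)\le\tau\Big(\frac R{c_0|\omega|}\Big)^{2R}\ \text{ on }B_R,\qquad
S\le\tau\ \text{ outside }B_R,\qquad\int_{|\omega|>R}S\le C_1E .
\end{equation}

Let $f$ satisfy $\|f\|_H^2+\tau^{-1}\|f\|_{L^2(D)}^2\le1$. Split it as $f=f_1+f_2$, where $f_1$ carries the frequencies in $B_R$. By (\ref{Sbounds}),
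\[
\sup|f_2|^2\le C_1E,\qquad\|f_2\|_{L^2(\R^d)}^2\le(2\pi)^d\tau .
\]
Fix an integer $A\ge1$ with $(e\varrho/A)^A\le c_0/2$, and put $m=AR$. Let $Q$ be the Taylor polynomial of $f_1$ at the origin of degree $m-1$. By the Cauchy--Schwarz inequality and (\ref{Sbounds}),
\[
\sup_D|f_1-Q|^2\le\int_{B_R}S(\omega)\Big(\frac{e\varrho|\omega|}m\Big)^{2m}d\omega\le\tau|B_R|\,4^{-R}\le C\tau .
\]
Thus $\|Q\|_{L^2(D)}^2\le C\tau$ and $\sup_D|f-Q|^2\le CE$. Therefore $|f(x)|^2\le C\big(E+\tau\mathcal K_m(x)\big)$. Since $d_m\le CN$, the lemma follows from (\ref{var}). $\blacksquare$\\

By (H), $\mathrm{eq}_D(\partial D)=0$. Hence (\ref{bbw}) implies that $\sup_m\int_{D\setminus(1-\delta)D}\mathcal K_m/d_m\to0$ as $\delta\to0$. Lemma \ref{point} is uniform in the kernel, and the class of kernels is invariant under dilations. We have therefore proved the following property.

\paragraph{(P1)} There is a function $\beta$, with $\beta(\delta)\to0$ as $\delta\to0$, such that for all $r>0$ and $\tau>0$,
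\[
\int_{rD\setminus(1-\delta)rD}v_{rD}(x,\tau)\,dx\le\beta(\delta)\,E_{rD}(\tau).
\]

Let us draw its consequences. Put $D^\pm=(1\pm\delta)D$ and $\beta'=\beta(2\delta)$, and assume that $\beta'\le1/2$. When a set $A$ grows, $v_A$ decreases by (\ref{mono}) and $E_A$ increases by the min-max principle. Since $(1-2\delta)D^+\subset D^-$, we get
\begin{equation}\label{dil}
(1-\beta')E_{D^+}\le\int_{D^-}v_{D^+}\,dx\le E_D\le E_{D^+}.
\end{equation}
For $|t|\le\delta$, we have $D^-\subset D+t\subset D^+$ and $E_{D+t}=E_D$. Consequently
\begin{equation}\label{L1}
\big\|\mathbf 1_{D+t}\,v_{D+t}-\mathbf 1_{D^+}v_{D^+}\big\|_{L^1}
=E_D-E_{D^+}+2\int_{D^+\setminus(D+t)}v_{D^+}\,dx\le4\beta'E_D .
\end{equation}
By stationarity, $v_{D+t}$ is a translate of $v_D$. The Kolmogorov--Riesz criterion then shows that the family $\{v_D(\cdot,\tau)/E_D(\tau)\}_{\tau>0}$ is \emph{relatively compact in $L^1(D)$}. In particular, it is uniformly integrable.

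\subsection{Proof of Theorem \ref{theo1}: the commutator estimate}

We denote the trace norm by $\|\cdot\|_1$, and we identify a function with the operator of multiplication by it. The aim of this subsection is the following property.

\paragraph{(P2)} For every $\chi\in\mathcal C^0(D)$, we have $\|P_\tau\chi-\chi P_\tau\|_1=o(N_D(\tau))$ as $\tau\to0$. The same holds with $rD$ in place of $D$, for $1\le r\le2$.

\medskip
Since $rD$ also satisfies (H), we only consider $D$. The commutator has trace norm at most $2N_D(\tau)\sup|\chi|$. By the Stone--Weierstrass theorem, it suffices to treat $\chi(x)=e^{ih\cdot x}$.

For any integrable $S'\ge0$, define $K_{S'}$ on $L^2(D)$ by
\[
\langle f,K_{S'}f\rangle=\int|\tilde f|^2S'\,d\omega,\qquad\tilde f(\omega)=\int_Df(x)e^{-i\omega\cdot x}dx ,
\]
and let $N[S']=\tr K_{S'}(K_{S'}+\tau)^{-1}$. We have $\bar\chi K_S\chi=K_{S(\cdot+h)}$. Suppose that $S'$ dominates both $S$ and $S(\cdot+h)$. The function $y\mapsto y/(y+\tau)$ is operator monotone, so $K_{S'}(K_{S'}+\tau)^{-1}$ dominates both $P_\tau$ and $\bar\chi P_\tau\chi$. Therefore
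\begin{equation}\label{comm}
\|P_\tau\chi-\chi P_\tau\|_1\le2\big(N[S']-N[S]\big).
\end{equation}

Put $L=\log(1/\tau)/\log\log(1/\tau)$. For a fixed $R$ with $S(R)>0$, Lemma \ref{eig} gives $\log\kappa_{d_l}\ge-(2+o(1))\,l\log l$. Thus $\kappa_{d_l}/\tau\to\infty$ for $l=\lfloor(1-\epsilon)L/2\rfloor$, whatever $\epsilon\in(0,1)$. It follows that
\begin{equation}\label{Nlow}
N[S]\ge(1-o(1))\,(L/2)^d/d! .
\end{equation}
In the other direction, bound $K_{S'}(K_{S'}+\tau)^{-1}$ by $I$ on $\mathcal P_m$ and by $K_{S'}/\tau$ on its orthogonal complement. Taylor's formula for $e^{i\omega\cdot x}$ gives
\begin{equation}\label{Nup}
N[S']\le d_m+\frac{|D|}\tau\int S'(\omega)\frac{(\varrho|\omega|)^{2m}}{(m!)^2}\,d\omega .
\end{equation}
Since $S$ is non-increasing, it is either compactly supported or positive everywhere.

\medskip
\emph{First case: $S$ has compact support.} Take $S'=S+S(\cdot+h)$. For $m=\lceil(1+\epsilon)L/2\rceil$, the last term of (\ref{Nup}) tends to zero. With (\ref{Nlow}) we get $N[S']\sim N[S]$, and (\ref{comm}) proves (P2).

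\medskip
\emph{Second case: $S$ is positive everywhere.} Fix a small $\delta>0$ and put
\[
R_0=|h|\frac{1+\delta}\delta,\qquad S_1(\omega)=S\Big(\frac\omega{1+\delta}\Big),\qquad S_2=S(\cdot+h)\mathbf 1_{B_{R_0}},\qquad S'=S_1+S_2 .
\]
Outside $B_{R_0}$ we have $|\omega+h|\ge|\omega|/(1+\delta)$. Hence $S'$ dominates $S$ and $S(\cdot+h)$. The operator $K_{S_1}$ on $D$ is unitarily equivalent to the operator $K_S$ on $D^+$. By (\ref{dil}), $N[S_1]\le(1+2\beta')N[S]$. Therefore
\begin{equation}\label{split}
N[S']\le(1+2\beta')N[S]+\tr K_{S_2}(K_{S'}+\tau)^{-1}.
\end{equation}
The last trace equals $\int S_2(\omega)\,\Gamma(\omega)\,d\omega$, where
\[
\Gamma(\omega)=\sup\Big\{|\tilde f(\omega)|^2:\ \tau\|f\|_{L^2(D)}^2+\int|\tilde f|^2S'\le1\Big\}.
\]

We estimate $\Gamma$ with polynomials in the frequency variable. Fix $R>R_0$ and let $\alpha=S'\mathbf 1_{B_R}d\omega$. This measure dominates $S(R)$ times the Lebesgue measure on $B_R$, and its mass is at most $2^d+1$. Let $m=\lfloor L\rfloor$. For $f$ as in the supremum, let $Q$ be the Taylor polynomial of $\tilde f$ of degree $m-1$. Since $m!=\tau^{-1+o(1)}$, we have for small $\tau$
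\[
\sup_{B_R}|\tilde f-Q|\le|D|^{1/2}\tau^{-1/2}\frac{(\varrho R)^m}{m!}\le1 .
\]
Hence $\|Q\|_{L^2(\alpha)}\le C$ and $\Gamma\le2+C\mathcal K_m^\alpha$ on $B_R$, where $C$ depends only on $d$. Now use $S_2\le S'\mathbf 1_{B_{R_0}}$, (\ref{bbw}) and (\ref{Nlow}):
\[
\limsup_{\tau\to0}\frac{\tr K_{S_2}(K_{S'}+\tau)^{-1}}{N[S]}\le C\,\mathrm{eq}_{B_R}(B_{R_0})=C\,\mathrm{eq}_{B_1}(B_{R_0/R}).
\]
The left-hand side does not depend on $R$, and the right-hand side tends to zero as $R\to\infty$. We insert this in (\ref{split}) and (\ref{comm}), and we let $\delta\to0$. This proves (P2). $\blacksquare$

\subsection{Proof of Theorem \ref{theo1}: the local formula}

The rest of the proof uses only stationarity, (P1) and (P2). Deducing a local formula from a commutator estimate is a classical idea in Szeg\H{o}-type theorems \cite{LS96}.

\begin{lemma}\label{local}
Let $A=rD$ with $1\le r\le2$. Let $\mathcal G$ be an equicontinuous family of functions on $A$ with values in $[g_0,g_1]\subset(0,\infty)$. Then, as $\tau\to0$,
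\[
\sup_{g\in\mathcal G}\int_A\big|V_{g\mathbf 1_Adx/\tau}(x)-v_A\big(x,\tau/g(x)\big)\big|\,dx=o(E_A(\tau)).
\]
\end{lemma}

\emph{Proof.} Let $\iota:H\to L^2(A)$ be the restriction, and let $G_g=\iota(I+M_{g\mathbf 1_Adx/\tau})^{-1}\iota^*$. For every bounded function $f$,
\[
\tr(G_gf)=\int_Af\,V_{g\mathbf 1_Adx/\tau}\,dx .
\]
For a constant $c$, we have $G_c=(\tau/c)P_{\tau/c}$. In particular, $\|G_g\|\le\|G_{g_0}\|\le\tau/g_0$.

Fix $\epsilon>0$. Choose finitely many continuous real functions $\chi_j$ with $\sum_j\chi_j^2=1$, and a finite subset of $[g_0,g_1]$, with the following property: on the support of $\chi_j$, each $g\in\mathcal G$ is within $\epsilon$ of some element $c_j$ of this subset. The resolvent identity gives
\[
(G_g-G_{c_j})\chi_j^2=G_g\,\frac{c_j-g}\tau\,\Big(\chi_jG_{c_j}\chi_j+(G_{c_j}\chi_j-\chi_jG_{c_j})\chi_j\Big).
\]
We multiply by a function of modulus one and take the trace. By (P2),
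\[
\int_A\chi_j^2\,\big|V_{g\mathbf 1_Adx/\tau}-v_A(\cdot,\tau/c_j)\big|\,dx\le\frac\epsilon{g_0}\int_A\chi_j^2\,v_A(\cdot,\tau/c_j)\,dx+o(E_A(\tau)).
\]
The last term is uniform in $g$, since only finitely many commutators occur. By (\ref{mono}), we have $v_A(x,\tau/c_j)\le Cv_A(x,\tau)$ and, on the support of $\chi_j$,
\[
|v_A(x,\tau/c_j)-v_A(x,\tau/g(x))|\le C\epsilon\,v_A(x,\tau).
\]
Here $C$ depends only on $g_0$ and $g_1$. Summing over $j$ gives the bound $(C\epsilon+o(1))E_A(\tau)$. $\blacksquare$\\

We shall need to replace a constant level by a variable one. Let $F_1(x,c)$ and $F_2(x,c)$ be non-negative and non-increasing in $c$, with $cF_i(x,c)$ non-decreasing. Let $\mathcal I\subset(0,\infty)$ be a compact interval, and let $\mathcal I_\eta$ be a finite geometric grid of $\mathcal I$ with ratio $1+\eta$. Then
\begin{equation}\label{grid}
\sup_{c\in\mathcal I}|F_1-F_2|(x,c)\le\sum_{c\in\mathcal I_\eta}|F_1-F_2|(x,c)+\eta\,(F_1+F_2)(x,\min\mathcal I).
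\end{equation}
We apply Lemma \ref{local} to $g=cw$ and use (\ref{grid}), letting first $\tau\to0$ and then $\eta\to0$. This gives
\begin{equation}\label{change}
\int_D\sup_{c\in\mathcal I}\Big|v\Big(x,\frac\tau c\Big)-v_D\Big(x,\frac\tau{cw(x)}\Big)\Big|\,dx=o(E_D(\tau)).
\end{equation}
Take $\tau=1/T$. By Lemma \ref{local} and (\ref{change}), both functions in part (iii) are within $o(E_D(\tau))$ of $v_D\big(\cdot,\tau\se^2/(\rho w)\big)$ in $L^1$. By (\ref{mono}), $J_T(\rho)\asymp E_D(\tau)$. This proves (iii). $\blacksquare$

\subsection{Proof of Theorem \ref{theo1}: the lower bound}\label{appLow}

Let $\tau=1/T$ and $E=E_D(\tau)$. Let $\xi$ be any design and $\gamma=T\se^{-2}\xi$. Let $u$ be a smooth probability density supported in $B_\delta$. Translating $\gamma$ by $t$ translates $V_\gamma$ by $t$. By the convexity in (\ref{mono}),
\begin{equation}\label{avg}
V_{\gamma*u}(x)\le\int V_\gamma(x-t)\,u(t)\,dt .
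\end{equation}
The measure $\gamma*u$ is supported in $D^+$, and $x-t\in D$ when $x\in D^-$ and $|t|\le\delta$.

First fix $\delta$ such that $\beta'\le1/2$. The density of $\gamma*u$ is then at most $CT$. By (\ref{avg}), (\ref{mono}) and (\ref{dil}),
\[
\IMSE_T(\xi)\ge c\int_{D^-}v_{D^+}(x,\tau)\,dx\ge cE/2 .
\]
Since $\int v(\cdot,\tau)\,d\mu\le CE$, this proves (\ref{order}). With part (i), it also gives $J_T(\rho_T)\ge cE/2$.

We turn to the exact constant. Extend $\se$ to a continuous positive function on $\R^d$. Fix $\epsilon\in(0,1)$. We shall choose $M$ large, then $\delta$ small, then $T$ large, all independently of $\xi$. On $D^+$, put
\[
q=\xi*u+\epsilon,\qquad g=q/\se^2,\qquad X=\{x\in D^-:\ q(x)\le M\}.
\]
For small $\delta$, the functions $w$ and $\se^2$ vary by a factor at most $1+\epsilon$ over distances $\delta$. Hence (\ref{avg}) and (\ref{mono}) give
\[
(1+\epsilon)^2\,\IMSE_T(\xi)\ge\int_{D^-}V_{g\mathbf 1_{D^+}dx/\tau}\ w\,dx .
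\]
For fixed $\delta$, the functions $g$ form a family as in Lemma \ref{local} when $\xi$ varies. Therefore, uniformly in $\xi$,
\[
(1+\epsilon)^2\,\IMSE_T(\xi)\ge\int_Xv_{D^+}\big(x,\tau/g(x)\big)w(x)\,dx-o(E).
\]
On $X$, the values of $g$ lie in a compact subinterval of $(0,\infty)$ which depends on $\epsilon$ and $M$, but not on $\delta$. By (\ref{L1}) and (\ref{grid}), replacing $v_{D^+}$ by $v_D$ changes the integral by at most $\epsilon E/2$ when $\delta$ is small. Thus, for large $T$,
\begin{equation}\label{key}
(1+\epsilon)^2\,\IMSE_T(\xi)\ge\int_Xv_D\big(x,\tau/g(x)\big)w(x)\,dx-\epsilon E .
\end{equation}

By (\ref{change}), we can replace $v_D(x,\tau/g)$ by $v(x,\tau w/g)$ in this integral, up to $o(E)$. Outside $X$, we have $v(x,\tau w/g)\le(C/\epsilon)\,v_D(x,\tau)$, and $|D\setminus X|\le C(\delta+1/M)$. By uniform integrability, the integral over $D\setminus X$ is at most $\epsilon E$ for suitable $M$ and $\delta$. We obtain
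\[
(1+\epsilon)^2\,\IMSE_T(\xi)\ge J_T(q/w)-3\epsilon E .
\]
Finally, $\int(q/w)\,d\mu\le1+\epsilon|D|$, so that $J_T(q/w)\ge J_T(\rho_T)/(1+\epsilon|D|)$ by (\ref{mono}). Since $E\le CJ_T(\rho_T)$ and $\epsilon$ is arbitrary,
\[
\inf_\xi\IMSE_T(\xi)\ge(1-o(1))\,J_T(\rho_T).
\]
Together with (i), this proves (ii). $\blacksquare$

\section{Proofs of the explicit formulas}\label{appB}

\subsection{Proof of Proposition \ref{product}}

It suffices to check (P1) and (P2). Fix $j$. Let $(\kappa'_i,\phi'_i)$ be the eigenpairs of the product of the other factors, for the Lebesgue measure. In this basis, $P_\tau$ is the direct sum of the corresponding operators of $k_j$ at the levels $\tau/\kappa'_i$. In particular,
\begin{equation}\label{fiber}
v_D(x,\tau)=\sum_i\kappa'_i\,v_{D_j}(x_j,\tau/\kappa'_i)\,\phi'_i(x')^2,\qquad N_D(\tau)=\sum_iN_{D_j}(\tau/\kappa'_i).
\end{equation}
Property (P1) for $k_j$ holds at every level. Summing it over $i$, and then over $j$, gives (P1) for $k$.

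For a fixed $\tau_0>0$, the terms with $\tau/\kappa'_i>\tau_0$ are negligible:
\begin{equation}\label{negl}
\sum_{\tau/\kappa'_i>\tau_0}N_{D_j}(\tau/\kappa'_i)\le|D_j|\sum_{\tau/\kappa'_i>\tau_0}\frac{\kappa'_i}\tau\le C(\tau_0)\,N^{(j)}(\tau)=o(N_D(\tau)).
\end{equation}
We apply (P2) for $k_j$ to the other terms and let $\tau_0\to0$. This gives (P2) for functions of $x_j$, hence for their products and, by density, for all continuous functions.

The same argument works on $rD$ for $1\le r\le2$. Indeed, $E_A$ is monotone and subadditive in $A$, and $2D$ is covered by finitely many translates of $D$. Thus the effective dimensions change only by bounded factors. $\blacksquare$

\subsection{Proof of Theorem \ref{theo2}}

Let $h=w\psi\,\se^{2a}$, and put
\[
\mathcal J(q)=\int_Dh\,q^{-a}dx,\qquad\mathcal J_*=\Big(\int_Dh^{\frac1{1+a}}dx\Big)^{1+a},\qquad\text{so that}\quad h=\mathcal J_*\,q_*^{1+a}.
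\]
Lemma \ref{local}, (\ref{profile}) and (\ref{grid}) give (\ref{fixedq}). Approximating $q_*+\epsilon$ in $L^1$ by continuous functions larger than $\epsilon$, and normalizing, we get $\IMSE_T^*\le(\mathcal J_*+o(1))E$.

Conversely, apply (\ref{profile}) and (\ref{grid}) to the integral in (\ref{key}). Since $q\ge\epsilon$ and $h$ is integrable, the set $D\setminus X$ contributes at most $\epsilon$ to $\mathcal J(q)$ for suitable $M$ and $\delta$. Thus, for large $T$ and every $\xi$,
\[
(1+\epsilon)^2\,\IMSE_T(\xi)/E\ge\mathcal J(\xi*u+\epsilon)-3\epsilon .
\]
Let $(\xi_T)$ be asymptotically optimal, and let $\epsilon$ and $\delta$ tend to zero slowly enough with $T$. The functions $q_T=\xi_T*u+\epsilon$ satisfy
\[
\int_Dq_T\,dx\le1+o(1),\qquad\mathcal J(q_T)\le\IMSE_T(\xi_T)/E+o(1)\le\mathcal J_*+o(1).
\]
With $y=q_T/q_*$ on $\{q_*>0\}$, we have
\[
0\le\int\big(y^{-a}-1+a(y-1)\big)q_*\,dx\le\frac{\mathcal J(q_T)}{\mathcal J_*}-1+o(1).
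\]
This proves (\ref{closed}) and shows that the integral tends to zero. The function of $y$ in parentheses is convex, non-negative, and vanishes only at $y=1$. Hence $y\to1$ in $q_*$-measure. With the bound on $\int_Dq_T$, this gives $q_T\to q_*$ in $L^1(D)$. Since $\epsilon$ and $\delta$ tend to zero, $\xi_T$ converges weakly to $q_*\,dx$. $\blacksquare$

\subsection{Verification of Examples 1, 2 and 3}\label{appEx}

\emph{Example 1.} Put $\tau'=\tau/(2\pi)^d$ and $F=S/(S+\tau')$, so that $v_\infty(\tau)=\tau'\int F$. Let $x\in(1-\delta)D$. Let $b\in L^2$ be supported in $B_\delta$, and set $\check b(\omega)=\int b(t)e^{i\omega\cdot t}dt$. We compare $f(x)$ with $\int b(t)f(x+t)\,dt$ in (\ref{var}) and use the Cauchy--Schwarz inequality:
\[
v_D(x,\tau)\le\int\big(|1-\check b|^2S+\tau'|\check b|^2\big)d\omega=v_\infty(\tau)+\int(S+\tau')\,|\check b-F|^2\,d\omega .
\]
Take $\check b=F*\zeta$, where $\zeta$ is a Schwartz function of integral one whose Fourier transform is supported in $B_\delta$. We have
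\[
|F(\omega-h)-F(\omega)|\le\Big(\max\Big\{\frac{S(\omega-h)}{S(\omega)},\frac{S(\omega)}{S(\omega-h)}\Big\}-1\Big)F(\omega)\big(1-F(\omega)\big).
\]
The first factor is at most $C(1+|h|)^{2\nu+d}$, and it tends to zero as $|\omega|\to\infty$. Hence $|\check b-F|\le\Theta F(1-F)$, where $\Theta$ is bounded, does not depend on $\tau$, and vanishes at infinity. Since $\int F\to\infty$,
\[
v_D(x,\tau)\le\tau'\int(1+\Theta^2)F\,d\omega=(1+o(1))\,v_\infty(\tau)
\]
uniformly on $(1-\delta)D$. With (\ref{whole}) and (P1), we get $v_D(\cdot,\tau)/v_\infty(\tau)\to1$ in $L^1(D)$. The change of variables $\omega=(A_0/\tau')^{1/(2\nu+d)}\omega'$ in $v_\infty$ then gives (\ref{profile}) and the stated equivalent of $E_D$.

\medskip
\emph{Example 2.} Write (\ref{fiber}) at the level $c\tau$. We apply Example 1 to the terms with $\tau/\kappa'_i\le\tau_0$, and (\ref{negl}) to the others. Up to $o(E_D(\tau))$ in $L^1$, the function $v_D(\cdot,c\tau)$ is thus $c^a$ times the average of $v_D(\cdot,\tau)$ over $x_j$. This holds for every $j$ and every $c$, including $c=1$. Averaging is a contraction of $L^1$, so (\ref{profile}) holds with a constant $\psi$.

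\medskip
\emph{Example 3.} Lemma \ref{eig} with $R=\sqrt l$ gives $\log\kappa_{d_l}\ge-(1+o(1))\,l\log l$. Hence $N_D(\tau)\ge(1-o(1))L^d/d!$. On the other hand, for $m=\lceil(1+\epsilon)L\rceil$,
\[
\int S(\omega)\frac{(\varrho|\omega|)^{2m}}{(m!)^2}\,d\omega=e^{-(1+o(1))\,m\log m}=o(\tau).
\]
Every $f$ with $\|f\|_H\le1$ is therefore within $o(\sqrt\tau)$ of $\mathcal P_m$, uniformly on $D$. Since $\mathcal K_m\ge1/|D|$, formula (\ref{var}) gives
\begin{equation}\label{gausspt}
v_D(x,\tau)\le(1+o(1))\,\tau\,\mathcal K_m(x),\qquad x\in D .
\end{equation}
We have $\int_D\mathcal K_m\,dx=d_m\sim(1+\epsilon)^dL^d/d!$, and $\epsilon$ is arbitrary. Thus $N_D(\tau)\sim L^d/d!$.

By (\ref{gausspt}) and (\ref{bbw}), every weak limit point of the probability densities $v_D(\cdot,\tau)/E_D(\tau)$ is dominated by $\mathrm{eq}_D$, hence equal to it. This family is relatively compact in $L^1$. Therefore $\mathrm{eq}_D$ has a density $\psi$, and the convergence holds in $L^1$. Since $E_D(c\tau)\sim cE_D(\tau)$, we obtain (\ref{profile}) with $a=1$, and (\ref{gauss}) follows from Theorem \ref{theo2}. $\blacksquare$

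\end{document}
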